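\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mean}[1]{\langle #1\rangle}

\title{Piecewise Polynomial Density Estimation with\\ Optimal Approximation Factor and Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
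We give a polynomial-time algorithm for agnostically learning piecewise polynomial densities that is optimal in both its approximation factor and its sample size. Let $p$ be any distribution on $\R$, and let $\opt_{t,d}$ be its total variation distance from the class of $t$-piece degree-$d$ densities. From $O((t(d+1)+\log(1/\delta))/\eps^2)$ samples, the algorithm computes a histogram that is within $2\,\opt_{t,d}+\eps$ of $p$ with probability $1-\delta$. The factor $2$ is known to be best possible, and we prove that the sample size is best possible up to a constant, even when $\opt_{t,d}=0$.

Chan, Diakonikolas, Servedio and Sun obtained the factor $4$ with $\tilde O(t(d+1)/\eps^2)$ samples. The best later efficient algorithm has factor $2+\alpha$, with a sample bound that diverges as $\alpha\to0$. General methods with factor $2$ take exponential time here and lose a logarithmic factor in the sample size. We also give a version of the algorithm that needs no knowledge of $t$ or $d$, and we derive factor-$2$ learners for mixtures of log-concave, Gaussian and discrete unimodal distributions.
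\end{abstract}

\section{Introduction}

Many families of univariate distributions are well approximated by densities made of a few polynomial pieces. Chan, Diakonikolas, Servedio and Sun \cite{CDSS14a} turned this into a general method for density estimation: one algorithm that competes with the best piecewise polynomial will learn all of these families, and will tolerate a misspecified model.

Let $\cP_{t,d}$ be the class of densities on $\R$ that consist of at most $t$ polynomial pieces of degree at most $d$ on some bounded interval, and vanish outside it. For a target distribution $p$, put
\[
\opt_{t,d}=\inf_{q\in\cP_{t,d}}\dtv(p,q),\qquad k=t(d+1).
\]
The learner sees independent samples from $p$ and must output $h$ with $\dtv(p,h)\le C\cdot\opt_{t,d}+\eps$. The factor $C$ measures the cost of misspecification, and the sample size measures the cost of estimation. In this paper we show that one efficient algorithm minimizes both.

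\subsection{Related work.}

The main theorem of \cite{CDSS14a} gives the following for distributions on a bounded interval.

\begin{theorem}[\cite{CDSS14a}]\label{thm:cdss}
Error $4(1+\eps)\opt_{t,d}+O(\eps)$ can be achieved with probability $9/10$ from $\tilde O(k/\eps^2)$ samples in time $\poly(k,1/\eps)$.
\end{theorem}

The same paper lowers the $4$ to $3$ when $p$ has no heavy atoms, and shows that $\Omega(k/(\eps^2\log^2(d+2)))$ samples are needed. Acharya, Diakonikolas, Li and Schmidt \cite{ADLS17} reduced the sample size to $O(k/\eps^2)$, and the time to nearly linear for fixed $d$. No factor below $2$ is achievable. This was proved in \cite{CDSS14b} for $t\ge2$, and in \cite[Lemma 1]{HJOR22} for all $(t,d)\ne(1,0)$.

The closest earlier result is the algorithm TURF of Hao, Jain, Orlitsky and Ravindrakumar \cite{HJOR22}. For each fixed $\alpha>0$ it achieves the factor $2+\alpha$ in nearly linear time. It does so by matching empirical masses on $\Omega(k/\alpha)$ intervals, so with $n$ samples its statistical error term is at least of order $\sqrt{k/(\alpha n)}$. To deduce the bound $2\,\opt_{t,d}+\eps$ for all $p$ one must take $\alpha=O(\eps)$, and the sample bound is then no better than $k/\eps^3$.

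A second line of work concerns a \emph{finite} class $\cQ$ of hypotheses. Bousquet, Kane and Moran \cite{BKM19} achieved the factor $2$, and Bousquet et al.\ \cite{BBEKM21} did so with nearly optimal sample size. Recently Kale, Shaeiri and Talwar \cite{KST26} and Aamand et al.\ \cite{AAC26} obtained the optimal $O(\log(|\cQ|/\delta)/\eps^2)$ samples, in time nearly linear in $|\cQ|$. Applying these results to $\cP_{t,d}$ requires an $\eps$-cover. Even with known breakpoints, such a cover has $(1/\eps)^{\Omega(k)}$ members. This route therefore takes exponential time and gives no bound better than $k\log(1/\eps)/\eps^2$.

\subsection{Our main result.}

\begin{theorem}\label{thm:main}
Given $t\ge1$, $d\ge0$ and $\eps,\delta\in(0,1/2]$, there is an algorithm that draws
\[
O\!\left(\frac{t(d+1)+\log(1/\delta)}{\eps^2}\right)
\]
samples from an arbitrary distribution $p$ on $\R$, runs in time $\poly(t,d+1,1/\eps,\log(1/\delta))$, and outputs a histogram $h$ with $O(k\eps^{-1}\log(1/\eps))$ pieces. With probability at least $1-\delta$,
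\begin{equation}\label{eq:goal}
\dtv(h,q)\le\dtv(p,q)+\eps\qquad\text{for every }q\in\cP_{t,d},
\end{equation}
and consequently $\dtv(p,h)\le2\,\opt_{t,d}+\eps$.
\end{theorem}

All implied constants and exponents in this paper are absolute.\footnote{We count at unit cost the drawing of a sample or of a uniform random number, comparisons, and real arithmetic, including rounding, $\exp$ and $\log$.} As far as we know, this sample size was not known to suffice for the factor $2$ even with unlimited computation. Table~\ref{tab} compares the bounds. Two things are not improved. Our running time is a polynomial of large degree, whereas \cite{ADLS17,HJOR22} are nearly linear. Our hypothesis also has more than the $2t-1$ pieces used in \cite{CDSS14a}.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\bf Reference & \bf Factor & \bf Sample bound & \bf Time\\ \hline\hline
\cite{CDSS14a} & $4$ & $\tilde O(k/\eps^2)$ & polynomial\\ \hline
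\cite{ADLS17} & $4$ & $O(k/\eps^2)$ & nearly linear (fixed $d$)\\ \hline
\cite{HJOR22} & $2+\alpha$ & at least $k/(\alpha\eps^2)$ & nearly linear (fixed $d$)\\ \hline
\cite{KST26,AAC26} on a cover & $2$ & at least $k\log(1/\eps)/\eps^2$ & exponential in $k$\\ \hline
Theorem~\ref{thm:main} & $2$ & $O(k/\eps^2)$ & polynomial\\ \hline
\end{tabular}
\caption{Agnostic learning of $\cP_{t,d}$ with additive error $\eps$ and constant failure probability.}
\label{tab}
\end{table}

The sample size is tight. The next result removes the logarithms from the lower bound of \cite{CDSS14a}.

\begin{theorem}\label{thm:lower}
Let $(t,d)\ne(1,0)$, let $\delta\le1/10$, and let $\eps$ be smaller than a suitable absolute constant. Learning every $t$-piece degree-$d$ density on $[-1,1]$ to error $\eps$ with probability $1-\delta$ requires $\Omega((k+\log(1/\delta))/\eps^2)$ samples.
\end{theorem}

The algorithm can also choose $t$ and $d$ by itself, with no loss in the factor.

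\begin{theorem}\label{thm:adaptive}
Given only $n\ge2$ and $\delta\in(0,1/2]$, there is an algorithm that draws $O(n)$ samples, runs in time $\poly(n,\log(1/\delta))$, and with probability at least $1-\delta$ outputs $h$ such that, for all $t$ and $d$ simultaneously,
\[
\dtv(p,h)\le 2\,\opt_{t,d}+O\!\left(\sqrt{\frac{k+\log(1/\delta)}{n}}+\frac{k\log^2n}{n}\right).
\]
\end{theorem}

The last term is dominated by the square root whenever $k\le n/\log^4n$. For comparison, the cross-validation method of \cite{HJOR22} selects $t$ for a given $d$, with factor $2+\alpha$ and an extra term of order $\sqrt{\log(n)/n}$.

\subsection{Applications of Theorem~\ref{thm:main}.}

Any family that is well approximated by piecewise polynomials inherits a polynomial-time learner with factor $2$. For mixtures of $\ell$ components, the sample size is $O(\ell/\eps^{5/2})$ for log-concave densities, $O(\ell\log(1/\eps)/\eps^2)$ for Gaussians, and $O(\ell\log(U)/\eps^3)$ for unimodal distributions on $\{1,\dots,U\}$.

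\subsection{Our approach and techniques.}

As in \cite{BKM19}, we aim for the stronger property (\ref{eq:goal}). If $s$ is the sign of $h-q$, then $\|h-q\|_1-\|p-q\|_1\le\int s\,(h-p)$. So it suffices that $h$ pass one test for each $q$, where the test depends on $h$. For finite classes, \cite{KST26,AAC26} arrange this by multiplicative weights, with one fresh sample per round. We keep that outline, and must remove its logarithmic loss and its exponential cost.

\medskip\noindent{\bf Sample size.}
Rather than achieve (\ref{eq:goal}) at once, we take a current estimate $G$ and halve its excess error by averaging it with a new estimate. The triangle inequality for this average has slack wherever the average and $G$ lie on opposite sides of $q$. Consequently the part of the test that depends on large values of $|q-G|$ is either rarely active or is paid for by the slack. We split the test into levels. Level $j$ sees $q-G$ only after clipping at about $2^j\eps$, and only to accuracy $2^{-j}\eps$. The ratio of these two scales does not involve $\eps$, so neither does the entropy of the level.

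\medskip\noindent{\bf Running time.}
The variance at level $j$ is effectively $2^{-j}$, so we can afford to inflate its entropy by $2^{j/4}$. We spend this allowance on more pieces, which lets us lower the degree to $r=O(\log(1/\eps)/(j+1))$. A single piece then has a cover of size $2^{O((j+1)r)}=\poly(1/\eps)$ at every level. Dynamic programming combines the pieces.

\medskip
Several ingredients are borrowed. Choosing each forecast as a root is the defensive forecasting of Vovk, Takemura and Shafer \cite{VTS05}. We use it with variance-corrected weights and several learning rates, as in \cite{KvE15}. Chaining in sequential prediction goes back to \cite{CL99}, and implicit weights on the paths of a graph appear in \cite{TW03}. The use of slack from averaging has an analogue for squared loss in \cite{Aud07,LRS15}. The new steps are the localization for $L_1$ distance and the level-by-level exchange of degree for pieces.

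\medskip\noindent{\bf Structure of this paper:}
Section~\ref{sec:prelim} collects tools and reduces the problem to a finite domain. Section~\ref{sec:main} gives the algorithm and its analysis, and Section~\ref{sec:app} the applications. Appendix~\ref{app} proves the three lemmas of Section~\ref{sec:prelim} and the lower bound.

\section{Preliminaries}\label{sec:prelim}

For functions on $\R$ we write $\|f\|_1=\int|f|$. For a vector $F$ indexed by $[N]=\{1,\dots,N\}$ we write $\avg F=\frac1N\sum_xF(x)$ and $\|F\|=\avg|F|$. We put $a_+=\max\{a,0\}$, and $[a]_\lambda$ denotes the point of $[-\lambda,\lambda]$ nearest to $a$. Operations on vectors are coordinatewise. Piecewise polynomial functions always vanish outside a bounded interval.

\medskip\noindent{\bf Approximation theory.}
The following lemma exchanges degree for pieces. The case $r=1$ is essentially the histogram approximation of \cite{HJOR22}.

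\begin{lemma}\label{lem:degree}
Let $q\in\cP_{t,d}$, let $1\le r\le d+1$ be an integer, and let $R\ge1$. There is a function $g$ with $O(Rk/r)$ polynomial pieces of degree less than $r$ such that $\|q-g\|_1\le R^{-r}$. If $r=d+1$ one may take $g=q$.
\end{lemma}

\noindent{\bf Nets.}
We use the $\eps$-net theorem in the following form.

\begin{fact}[\cite{HW87,BEHW89}]\label{fact:net}
Consider a set system of VC dimension $O(r)$ on a finite set, and let $\rho\le1/2$. With probability at least $1/2$, a uniform sample of $O((r/\rho)\log(1/\rho))$ points meets every set of the system that has density more than $\rho$.
\end{fact}

The hypothesis holds if the sets are indexed by $\R^{2r}$ and membership of each point is a Boolean combination of $O(1)$ affine inequalities in the index. This is because $u\ge2r$ affine functions on $\R^{2r}$ have at most $(O(u/r))^{2r}$ sign patterns.

\medskip\noindent{\bf Trellises.}
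A \emph{trellis} $\cT$ is a directed graph with layers $1,\dots,N$, in which edges go from one layer to the next and each vertex has a real label. A \emph{path} visits all $N$ layers, and its labels \emph{spell} a vector in $\R^N$. We write $|\cT|$ for the number of paths.

\subsection{Reduction to bins of approximately equal mass.}\label{sec:bins}

Fix integers $N\ge2$ and $m\ge1$. Draw $Nm-1$ samples from $p$. To break ties, attach to each an independent uniform tag in $[0,1]$, and order the pairs lexicographically. The pairs of ranks $m,2m,\dots,(N-1)m$ cut $\R\times[0,1]$ into $N$ bins. Every later sample also receives a tag and is then replaced by the index of its bin.

Let $P(x)$ be $N$ times the probability of bin $x$ under $p$, so that $\avg P=1$. Let $a_1\le\dots\le a_{N-1}$ be the first coordinates of the cuts, put $a_0=-\infty$ and $a_N=\infty$, and let $B_x=(a_{x-1},a_x]\cap\R$. For integrable $f$ define $\bar f\in\R^N$ by $\bar f(x)=N\int_{B_x}f$. Then $\|\bar f\|\le\|f\|_1$. A draw from a density $q$ lands in bin $x$ with probability $\bar q(x)/N$. Since a randomized map cannot increase total variation distance,
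\begin{equation}\label{eq:contract}
\|P-\bar q\|\le2\,\dtv(p,q).
\end{equation}

The next two lemmas say that $P$ is nearly bounded, and that bounded vectors can be turned back into densities at little cost.

\begin{lemma}\label{lem:bins}
Let $\xi=\min\{1,\ 4(2/e)^m+8\ln(4/\delta)/(Nm)\}$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:excess}
\|(P-4)_+\|\le\xi.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:lift}
From any $G\in[0,4]^N$ one can compute in time $O(N)$ a histogram $h\in\cP_{N,0}$ such that, for all $t,d$ and all $q\in\cP_{t,d}$,
\[
\|h-q\|_1\le\|G-\bar q\|+|1-\avg G|+O\!\left(\frac kN\ln\Big(2+\frac Nk\Big)\right).
\]
\end{lemma}

Let $\cQ_{t,d}$ consist of the vectors $\bar q$ for $q\in\cP_{t,d}$, together with the constant vectors $0$ and $4$. The two constants will serve to control $\avg G$.

\section{Main result: Factor two with optimal sample complexity}\label{sec:main}

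We build the algorithm in stages. Section~\ref{sec:forecast} gives a forecaster that passes any finite family of tests. Section~\ref{sec:cover} constructs the covers from which our tests are made. Section~\ref{sec:halve} combines the two to halve the excess error, and Section~\ref{sec:final} iterates this step. In Sections~\ref{sec:forecast}--\ref{sec:halve} the bins are fixed, and (\ref{eq:excess}) is assumed for a known $\xi\le1$.

\subsection{Passing a finite family of tests.}\label{sec:forecast}

A \emph{test} is a function $\phi:[N]\times[0,4]\to[-2,2]$ that is continuous in its second argument.

\begin{framed}
\noindent{\bf Subroutine {\tt Forecast}:}

\noindent{\bf Input:} a number $n$ of rounds; a finite family of tests $\phi$, with rates $\eta_\phi\in(0,1/64]$ and prior weights $\pi_\phi>0$ of sum at most $1$.

\noindent{\bf Output:} vectors $H_1,\dots,H_n\in[0,4]^N$.

\smallskip\noindent Set $w_0(\phi)=\pi_\phi$. For $i=1,\dots,n$:
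\begin{enumerate}
\item Let $F_i(x,y)=\sum_\phi w_{i-1}(\phi)\,\eta_\phi\,\phi(x,y)$.
\item For each $x$: if $F_i(x,0)\ge0$, set $H_i(x)=0$; else if $F_i(x,4)\le0$, set $H_i(x)=4$; else let $H_i(x)$ be a zero of $F_i(x,\cdot)$.
\item Draw a fresh sample $X_i\in[N]$. For each $\phi$, write $\phi_i(x)=\phi(x,H_i(x))$ and set
\begin{gather*}
Y_i(\phi)=\avg(\phi_iH_i)-\phi_i(X_i),\qquad
\kappa_i(\phi)=320\eta_\phi^2\|\phi_i\|+5\eta_\phi\xi,\\
w_i(\phi)=w_{i-1}(\phi)\exp\big(\eta_\phi Y_i(\phi)-\kappa_i(\phi)\big).
\end{gather*}
\end{enumerate}
\end{framed}

We write $\mean{\cdot}$ for the average over $(i,x)\in[n]\times[N]$. Inside these brackets, $H$ stands for $H_i(x)$ and $\phi$ for $\phi_i(x)$.

\begin{lemma}\label{lem:forecast}
With probability at least $1-\delta$, every test in the family satisfies
\[
\mean{\phi\cdot(H-P)}\le640\,\eta_\phi\mean{|\phi|}+10\xi+\frac{2\ln(2/(\pi_\phi\delta))}{\eta_\phi n}.
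\]
\end{lemma}

\begin{proof}
Fix $i$ and $\phi$, and condition on the earlier rounds. Abbreviate $\eta_\phi,Y_i(\phi),\kappa_i(\phi)$ to $\eta,Y,\kappa$. The mean of $Y$ is $\mu=\mu_i(\phi)=\avg(\phi_i\cdot(H_i-P))$.

We have $(\avg(\phi_iH_i))^2\le32\|\phi_i\|$, and (\ref{eq:excess}) gives $\E\,\phi_i(X_i)^2\le8\|\phi_i\|+4\xi$. Hence $\E Y^2\le80\|\phi_i\|+8\xi$. Since $\eta\le1/64$, it follows that
\[
2\eta^2\,\E Y^2+2\eta\xi\le\kappa/2.
\]
Also $\kappa\le1/4$ and $|Y|\le10$. Put $P^\circ=\min\{P,4\}$. Using $e^z\le1+z+z^2$ for $z\le1$, we get
\[
\E e^{\eta Y-\kappa}\le1+\eta\mu-\kappa+2\eta^2\E Y^2+2\kappa^2
\le1+\eta\mu-2\eta\xi
\le1+\eta\avg\big(\phi_i\cdot(H_i-P^\circ)\big).
\]
Step 2 ensures $F_i(x,H_i(x))\,(H_i(x)-P^\circ(x))\le0$ for every $x$, because $P^\circ(x)\in[0,4]$. Multiplying the last display by $w_{i-1}(\phi)$ and summing over $\phi$ therefore shows that $\sum_\phi w_i(\phi)$ is a supermartingale.

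Similarly $\E e^{\eta(\mu-Y)}\le1+\eta^2\E Y^2\le e^\kappa$. So
\[
\sum_\phi\pi_\phi\exp\Big(\sum_{i'\le i}\big(\eta_\phi(\mu_{i'}(\phi)-Y_{i'}(\phi))-\kappa_{i'}(\phi)\big)\Big)
\]
is a supermartingale too. Both are nonnegative and start at a value at most $1$. By Markov's inequality, with probability at least $1-\delta$ both are at most $2/\delta$ at time $n$. On this event each individual term of either sum is at most $2/\delta$. Multiplying the two terms that belong to $\phi$ and taking logarithms gives
\[
\eta_\phi\sum_i\mu_i(\phi)\le2\sum_i\kappa_i(\phi)+2\ln\frac{2}{\pi_\phi\delta}.
\]
Divide by $\eta_\phi n$.
\end{proof}

\subsection{Efficiently covering clipped piecewise polynomials.}\label{sec:cover}

Fix a known vector $G\in[0,4]^N$. The constructions in this subsection use no samples from $p$.

\begin{lemma}\label{lem:trellis}
Let $M,r\ge1$ and $1/\rho\ge2$ be integers, and let $\lambda>0$. In time $\poly(N,M,\rho^{-r},\log(1/\delta))$ one can build a trellis $\cT$ with $\ln|\cT|=O(Mr\ln(1/\rho))$ that has the following property with probability at least $1-\delta$. For every function $g$ with at most $M$ polynomial pieces of degree less than $r$, some path spells a vector $v$ with $\|v-[\bar g-G]_\lambda\|\le11\rho\lambda$.
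\end{lemma}

\begin{proof}
Define $A(x)\in\R^r$ by $A(x)=(N\int_{B_x}y^l\,dy)_{0\le l<r}$ for $1<x<N$, and $A(1)=A(N)=(1,0,\dots,0)$. For $c\in\R^r$ let
\[
f_c(x)=c\cdot A(x)-G(x),\qquad v_c=[f_c]_\lambda.
\]
A \emph{segment} is an interval of $[N]$.

\emph{One segment.} Fix a segment $S$, and measure distances by the average absolute difference over $S$. The sets $\{x\in S:|v_c(x)-v_{c'}(x)|>\rho\lambda\}$, indexed by $(c,c')\in\R^{2r}$, satisfy the hypothesis of Fact~\ref{fact:net}. Sample points of $S$ as in that fact, and form the equations in $c$
\[
f_c(x)=l\rho\lambda\qquad(x\text{ sampled},\ l\in\mathbb Z,\ |l|\le1/\rho).
\]
There are $O(r\rho^{-3})$ of them. For each consistent subsystem of at most $r$ equations, including the empty one, list one solution. The list has at most $K=(O(\rho^{-3}))^r=\rho^{-O(r)}$ entries.

Given any $c$, replace each equation by a weak inequality that $c$ satisfies. A minimal face of the resulting nonempty polyhedron is the solution set of at most $r$ of the equations. So the polyhedron contains a listed point $c'$. At a sampled $x$, no value $l\rho\lambda$ with $|l|\le1/\rho$ lies strictly between $f_c(x)$ and $f_{c'}(x)$, and hence $|v_c(x)-v_{c'}(x)|\le\rho\lambda$. If the sample has the property in Fact~\ref{fact:net}, this inequality holds on all but a $\rho$ fraction of $S$. The list then gives a $3\rho\lambda$-cover of $\{v_c\}$ on $S$.

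Repeat this $\lceil\log_2(N^2/\delta)\rceil$ times. From the union of the resulting vectors, greedily choose a maximal subset $V_S$ with pairwise distances more than $6\rho\lambda$. A $3\rho\lambda$-cover of size at most $K$ exists, so $|V_S|\le K$ always. If some repetition succeeds, $V_S$ is a $9\rho\lambda$-cover. With probability at least $1-\delta$ this holds for all segments.

\emph{Joining segments.} Put $M'=2M+5$ and $b=\lceil\rho N/M'\rceil$. Consider the partitions of $[N]$ into at most $M'$ segments whose right endpoints are multiples of $b$ or equal to $N$. There are at most $M'/\rho$ possible cuts, so at most $(e/\rho)^{M'}$ such partitions. The paths of $\cT$ will correspond to the choices of such a partition and of a vector in $V_S$ for each of its segments $S$.

A vertex in layer $x$ records the segment $S\ni x$, its ordinal number (at most $M'$, and equal to $1$ in the first layer), and a vector $v\in V_S$. Its label is $v(x)$. Edges keep this record within a segment, and at the end of a segment they lead to an adjacent segment with the next ordinal number. There are at most $N^3M'K$ vertices, and $|\cT|\le(eK/\rho)^{M'}$.

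Now take $g$ as in the statement. Make singleton segments of $1$, of $N$, and of the at most $M+1$ indices $x$ for which $B_x$ contains an endpoint of a piece. These singletons and the gaps between them partition $[N]$ into at most $M'$ segments. On each of them, $\bar g-G=f_c$ for some $c$. Round each cut down to a multiple of $b$, keeping the same coefficient vectors and dropping empty segments. This alters at most $M'(b-1)\le\rho N$ coordinates, which costs at most $2\rho\lambda$ after clipping. Passing to the covers $V_S$ costs at most $9\rho\lambda$ more.
\end{proof}

With $r=d+1$ this construction takes time exponential in $d$. We avoid that by letting the degree fall as the relative precision rises.

\begin{corollary}\label{cor:level}
Let $\gamma\in(0,1]$, let $j\ge0$ be an integer with $2^j\le4/\gamma$, and put $\lambda_j=2^{j+1}\gamma$. In time $\poly(N,k,1/\gamma,\log(1/\delta))$ one can build a trellis $\cT_j$ with
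\[
\ln|\cT_j|=O\big((j+1)2^{j/4}k\big)
\]
that has the following property with probability at least $1-\delta$. For every $Q\in\cQ_{t,d}$, some path spells a vector $v_j$ with
\begin{equation}\label{eq:cover}
\|v_j-[Q-G]_{\lambda_j}\|\le2^{-j}\gamma.
\end{equation}
\end{corollary}

\begin{proof}
Set
\[
L=\log_2\frac8{\gamma^2},\qquad R=2^{(j+1)/4},\qquad r=\min\Big\{d+1,\Big\lceil\frac{4L}{j+1}\Big\rceil\Big\},\qquad\rho=2^{-2j-6}.
\]
By Lemma~\ref{lem:degree}, each $q\in\cP_{t,d}$ is within $2^{-L}\le2^{-j}\gamma/2$ in $L_1$ of a function with $M=O(Rk/r)$ pieces of degree less than $r$. Binning and clipping do not increase distances. Lemma~\ref{lem:trellis} adds an error of $11\rho\lambda_j\le2^{-j}\gamma/2$, and gives $\ln|\cT_j|=O((j+1)Rk)$. The time is polynomial because
\[
\rho^{-r}\le2^{6(j+1)r}\le2^{6(4L+j+1)}=(2/\gamma)^{O(1)}.
\]
Finally, add two separate paths that spell $[0-G]_{\lambda_j}$ and $[4-G]_{\lambda_j}$.
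\end{proof}

\subsection{Halving the excess error.}\label{sec:halve}

Let $n\ge1$ and $\delta\in(0,1/2]$ be given. For each pair $(t,d)$ put
\[
\gamma=\gamma_{t,d}=\sqrt{\frac{k+\ln(1/\delta)}{n}+\xi}.
\]
Call the pair \emph{active} if $\gamma\le1$. There are at most $n^2$ active pairs, and each has $k\le n$ and $1/\gamma\le\sqrt n$. For an active pair, let $\lambda_j=2^{j+1}\gamma$, and let $J$ be the least integer with $\lambda_J\ge4$. Then $1\le J<\log_2(4/\gamma)$. We use the smoothed sign function $\psi(a)=[a/\gamma]_1$, and for $v\in\R^N$ we define
\[
\sigma_{j,v}(x,y)=\psi\big([y-G(x)]_{\lambda_j}-2v(x)\big).
\]

\begin{framed}
\noindent{\bf Subroutine {\tt Halve}:}

\noindent{\bf Input:} $G\in[0,4]^N$, $n$, $\delta$.\qquad{\bf Output:} $G'\in[0,4]^N$.
\begin{enumerate}
\item For every active pair $(t,d)$, build $\cT_0,\dots,\cT_J$ by Corollary~\ref{cor:level}. Share a total failure probability of $\delta/2$ equally among all these constructions.
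\item For every active pair, form the following tests. At level $0$, take $\sigma_{0,v}$ for each path $v$ of $\cT_0$. At level $1\le j\le J$, take $\sigma_{j,v}-\sigma_{j-1,v'}$ for each pair of paths $v$ of $\cT_j$ and $v'$ of $\cT_{j-1}$. With the convention $|\cT_{-1}|=1$, give each test of level $j$ the rate and prior weight
\[
\eta_j=2^{-14}\,2^{j/2}\gamma,\qquad
\pi_j=\frac1{t(t+1)(d+1)(d+2)\,2^{j+1}\,|\cT_j|\,|\cT_{j-1}|}.
\]
\item Run {\tt Forecast} for $n$ rounds on all these tests together. Return $G'=\frac12G+\frac1{2n}\sum_iH_i$.
\end{enumerate}
\end{framed}

The prior weights sum to at most $1$ and the rates are at most $2^{-13}$, so the call to {\tt Forecast} is valid.

\begin{proposition}\label{prop:halve}
{\tt Halve} draws $n$ samples and can be run in time $\poly(N,n,\log(1/\delta))$. With probability at least $1-\delta$, for all $t,d$ and all $Q\in\cQ_{t,d}$,
\[
\|G'-Q\|\le\tfrac12\|G-Q\|+\tfrac12\|P-Q\|+O(\gamma_{t,d}).
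\]
\end{proposition}

\begin{proof}
\emph{Running time.} Fix an active pair and a level $j$. Its tests are indexed by the paths of the layerwise product of $\cT_j$ and $\cT_{j-1}$ (of $\cT_0$ alone if $j=0$), a graph of polynomial size. The function $\phi(x,\cdot)$ depends only on the vertex that the path visits in layer $x$. Hence $\eta_jY_i(\phi)-\kappa_i(\phi)$ is a constant plus a sum of terms, one for each vertex on the path. So $w_i(\phi)$ is a common factor times a product of vertex weights, and we store only these.

A forward and a backward pass through the layers give the total weight of the paths through each vertex. This expresses $F_i(x,\cdot)$ as a sum of polynomially many piecewise linear functions, each with $O(1)$ breakpoints. A zero is found exactly by evaluating at the breakpoints and interpolating.

\emph{The slack.} Assume that all the covers are correct and that the conclusion of Lemma~\ref{lem:forecast} holds with $\delta/2$ in place of $\delta$. This has probability at least $1-\delta$, and the rest of the argument is deterministic. For inactive pairs the claim follows from $\|G'-Q\|\le8$. Fix an active pair and $Q\in\cQ_{t,d}$. Define the following functions of $(i,x)$:
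\[
u=Q-G,\qquad z=H-G,\qquad s=\psi(z-2u),\qquad\omega=|u|+su\ge0.
\]
Note that $z-2u=G+H-2Q=(H-P)+(P-Q)-u$. Since $|a|\le a\psi(a)+\gamma$ for all real $a$,
\[
|G+H-2Q|\le s\,(H-P)+|P-Q|+|u|-\omega+\gamma.
\]
Averaging, and using convexity of the norm, we obtain
\begin{equation}\label{eq:slack}
2\|G'-Q\|\le\|P-Q\|+\|G-Q\|+\gamma+\mean{s\,(H-P)}-\mean{\omega}.
\end{equation}
It remains to show that $\mean{s\,(H-P)}\le\mean\omega+O(\gamma)$.

Choose $v_0,\dots,v_J$ as in (\ref{eq:cover}), and put
\[
s_j=\psi([z]_{\lambda_j}-2v_j),\qquad\tilde s_j=\psi([z]_{\lambda_j}-2u).
\]
The next claim shows that the slack $\omega$ pays for the clipping.

\begin{claim}\label{cl:slack}
For $0\le j\le J$ we have $|s-\tilde s_j|\le4\omega/\lambda_j$ pointwise, and $\mean{|s_j-\tilde s_j|}\le2^{1-j}$.
\end{claim}

\begin{proof}
If $|z|\le\lambda_j$ then $s=\tilde s_j$. By the symmetry $(z,u)\mapsto(-z,-u)$, we may otherwise assume $z>\lambda_j$. If $u\le\lambda_j/4$, then $z-2u\ge\lambda_j-2u\ge\lambda_j/2\ge\gamma$, so $s=\tilde s_j=1$. If $u>\lambda_j/4$, then
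\[
0\le s-\tilde s_j\le1+s=\omega/u\le4\omega/\lambda_j.
\]

For the second bound, observe that $\tilde s_j=\psi([z]_{\lambda_j}-2[u]_{\lambda_j})$. Indeed, both sides equal $-1$ when $u>\lambda_j$, and both equal $1$ when $u<-\lambda_j$. Since $\psi$ is $(1/\gamma)$-Lipschitz, $|s_j-\tilde s_j|\le(2/\gamma)\,|v_j-[u]_{\lambda_j}|$. Now apply (\ref{eq:cover}).
\end{proof}

\emph{Chaining.} Let $\phi^{(0)}=s_0$ and $\phi^{(j)}=s_j-s_{j-1}$ for $j\ge1$. Each $\phi^{(j)}$ is a test of level $j$, evaluated at $(x,H_i(x))$. By Claim~\ref{cl:slack}, $\mean{|s-s_j|}\le2^{1-j}(1+\mean\omega/\gamma)$. Together with $|s_0|\le1$, this gives
\[
\mean{|\phi^{(j)}|}\le6\cdot2^{-j}\big(1+\mean\omega/\gamma\big)\qquad(0\le j\le J).
\]
We apply Lemma~\ref{lem:forecast} to each $\phi^{(j)}$ and add up its three terms over $j$. The first terms sum to at most
\[
3840\cdot2^{-14}\,(\gamma+\mean\omega)\sum_{j\ge0}2^{-j/2}\le\gamma+\mean\omega.
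\]
The second terms sum to $10\xi(J+1)\le10\gamma^2\log_2(8/\gamma)=O(\gamma)$. By Corollary~\ref{cor:level}, the third terms sum to
\[
O\!\left(\sum_{j\ge0}\frac{(j+1)2^{j/4}k+\ln(1/\delta)}{2^{j/2}\,\gamma n}\right)=O\!\left(\frac{k+\ln(1/\delta)}{\gamma n}\right)=O(\gamma).
\]
Since $\sum_j\phi^{(j)}=s_J$, we conclude that $\mean{s_J\,(H-P)}\le\mean\omega+O(\gamma)$.

Finally, $|z|\le4\le\lambda_J$, so $s=\tilde s_J$ and $\mean{|s-s_J|}\le2^{1-J}\le\gamma$. Using $|H-P|\le4+(P-4)_+$, we get $\mean{(s-s_J)(H-P)}\le4\gamma+2\xi=O(\gamma)$. Substituting into (\ref{eq:slack}) completes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:adaptive}.}\label{sec:final}

\begin{framed}
\noindent{\bf Algorithm {\tt Learn-Factor-Two}:}

\noindent{\bf Input:} integers $N\ge2$ and $m\ge1$, and $\delta\in(0,1/2]$. Put $n=Nm$.
\begin{enumerate}
\item Form the bins of Section~\ref{sec:bins}. Take $\xi$ from Lemma~\ref{lem:bins}, and set $G=0$.
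\item For $l=\lceil\log_2n\rceil$ down to $1$, replace $G$ by {\tt Halve}$(G,\lceil2^{-l}n\rceil,2^{-l-1}\delta)$.
\item Output the histogram $h$ that Lemma~\ref{lem:lift} produces from $G$.
\end{enumerate}
\end{framed}

Both theorems are special cases of the following statement.

\begin{theorem}\label{thm:detail}
{\tt Learn-Factor-Two} draws at most $3n$ samples, runs in time $\poly(n,\log(1/\delta))$, and outputs $h\in\cP_{N,0}$. With probability at least $1-\delta$, for all $t,d$ and all $q\in\cP_{t,d}$,
\[
\dtv(h,q)\le\dtv(p,q)+O\!\left(\sqrt{\frac{k+\ln(1/\delta)}{n}}+e^{-m/8}+\frac kN\ln\Big(2+\frac Nk\Big)\right).
\]
\end{theorem}

\begin{proof}
The bounds on samples and time follow from Proposition~\ref{prop:halve}. Each call to {\tt Halve} uses fresh randomness, so with probability at least $1-\delta$ the bound (\ref{eq:excess}) holds and every call succeeds.

Fix $t,d$ and $Q\in\cQ_{t,d}$, and let $\gamma^2=(k+\ln(1/\delta))/n+\xi$. The excess error $\|G-Q\|-\|P-Q\|$ is at most $4$ at the start. After the call with index $l$, it is at most half of its previous value plus $O(2^{l/2}\sqrt l\,\gamma)$. That call is followed by $l-1$ others. So the final $G$ satisfies
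\begin{equation}\label{eq:final}
\|G-Q\|-\|P-Q\|\le\frac4n+\sum_{l\ge1}2^{1-l}\,O(2^{l/2}\sqrt l\,\gamma)=O(\gamma).
\end{equation}

Taking $Q=0$ gives $\avg G\le1+O(\gamma)$. Taking $Q=4$ gives $4-\avg G\le3+2\xi+O(\gamma)$. Since $\xi\le\sqrt\xi\le\gamma$, we have $|1-\avg G|=O(\gamma)$. Now take $Q=\bar q$ in (\ref{eq:final}), and apply Lemma~\ref{lem:lift} and (\ref{eq:contract}). The stated bound follows because $(2/e)^{m/2}\le e^{-m/8}$.
\end{proof}

For Theorem~\ref{thm:main}, choose
\[
N=\Big\lceil\frac k\eps\log_2\frac1\eps\Big\rceil,\qquad
m=\Big\lceil8\ln\frac1\eps+\frac{k+\ln(1/\delta)}{N\eps^2}\Big\rceil.
\]
Then $Nm=O((k+\ln(1/\delta))/\eps^2)$, and each of the three error terms is $O(\eps)$. Rescaling $\eps$ by a constant gives (\ref{eq:goal}). For every $q\in\cP_{t,d}$ we then have
\[
\dtv(p,h)\le\dtv(p,q)+\dtv(q,h)\le2\,\dtv(p,q)+\eps,
\]
and we take the infimum over $q$.

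For Theorem~\ref{thm:adaptive}, with $n$ as in its statement, choose $m=\lceil4\ln n\rceil$ and $N=\max\{2,\lceil n/m\rceil\}$. Then $Nm=\Theta(n)$, the second error term is at most $n^{-1/2}$, and the third is $O(k\log^2(n)/n)$. The same triangle inequality finishes the proof. \qed

\section{Applications}\label{sec:app}

For a class $\mathcal C$ of distributions, let $\opt_{\mathcal C}=\inf_{f\in\mathcal C}\dtv(p,f)$.

\begin{corollary}
For each class $\mathcal C$ below there is an algorithm that achieves $\dtv(p,h)\le2\,\opt_{\mathcal C}+\eps$ with probability $1-\delta$, for every $p$ on the domain of the class. It draws $O(n_{\mathcal C}+\log(1/\delta)/\eps^2)$ samples and runs in time polynomial in this number.
\begin{enumerate}
\item Mixtures of $\ell$ log-concave densities on $\R$, with $n_{\mathcal C}=\ell/\eps^{5/2}$.
\item Mixtures of $\ell$ Gaussians on $\R$, with $n_{\mathcal C}=\ell\log(1/\eps)/\eps^2$.
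\item Mixtures of $\ell$ unimodal distributions on $\{1,\dots,U\}$, where $U\ge2$, with $n_{\mathcal C}=\ell\log(U)/\eps^3$.
\end{enumerate}
\end{corollary}

\begin{proof}
If each component is within $\eps/4$ of $\cP_{t,d}$, then the mixture is within $\eps/4$ of $\cP_{\ell(t+1),d}$. Hence $\opt_{\ell(t+1),d}\le\opt_{\mathcal C}+\eps/4$, and Theorem~\ref{thm:main} with error $\eps/2$ applies.

For a log-concave density one can take $t=O(\eps^{-1/2})$ and $d=1$ \cite{DKS16}. For a Gaussian one can take $t=O(1)$ and $d=O(\log(1/\eps))$ \cite{CDSS14a}. A unimodal distribution on $\{1,\dots,U\}$ is within $\eps/4$ of a distribution that is constant on each of $O(\log(U)/\eps)$ intervals \cite{Bir87,CDSS14a}. In this last case, as in \cite{CDSS14a}, we spread each point uniformly over a unit interval, which preserves distances. We then round the hypothesis back to $\{1,\dots,U\}$, which cannot increase its error.
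\end{proof}

\begin{thebibliography}{BBEKM21}\small

\bibitem[AAC+26]{AAC26} A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, S.~Silwal, R.~Stevens, and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

\bibitem[ADLS17]{ADLS17} J.~Acharya, I.~Diakonikolas, J.~Li, and L.~Schmidt. Sample-optimal density estimation in nearly-linear time. In \emph{SODA}, 2017. arXiv:1506.00671.

\bibitem[Aud07]{Aud07} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In \emph{NIPS}, 2007.

\bibitem[BBEKM21]{BBEKM21} O.~Bousquet, M.~Braverman, K.~Efremenko, G.~Kol, and S.~Moran. Statistically near-optimal hypothesis selection. In \emph{FOCS}, 2021. arXiv:2108.07880.

\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36(4):929--965, 1989.

\bibitem[Bir87]{Bir87} L.~Birg\'e. On the risk of histograms for estimating decreasing densities. \emph{Ann. Statist.}, 15(3):1013--1022, 1987.

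\bibitem[BKM19]{BKM19} O.~Bousquet, D.~Kane, and S.~Moran. The optimal approximation factor in density estimation. In \emph{COLT}, 2019. arXiv:1902.05876.

\bibitem[CDSS14a]{CDSS14a} S.~Chan, I.~Diakonikolas, R.~Servedio, and X.~Sun. Efficient density estimation via piecewise polynomial approximation. In \emph{STOC}, 2014. arXiv:1305.3207.

\bibitem[CDSS14b]{CDSS14b} S.~Chan, I.~Diakonikolas, R.~Servedio, and X.~Sun. Near-optimal density estimation in near-linear time using variable-width histograms. In \emph{NIPS}, 2014. arXiv:1411.0169.

\bibitem[CL99]{CL99} N.~Cesa-Bianchi and G.~Lugosi. On prediction of individual sequences. \emph{Ann. Statist.}, 27(6):1865--1895, 1999.

\bibitem[DKS16]{DKS16} I.~Diakonikolas, D.~Kane, and A.~Stewart. Efficient robust proper learning of log-concave distributions. arXiv:1606.03077, 2016.

\bibitem[HJOR22]{HJOR22} Y.~Hao, A.~Jain, A.~Orlitsky, and V.~Ravindrakumar. TURF: A two-factor, universal, robust, fast distribution learning algorithm. In \emph{ICML}, 2022. arXiv:2202.07172.

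\bibitem[HW87]{HW87} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem[KST26]{KST26} S.~Kale, A.~Shaeiri, and K.~Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

\bibitem[KvE15]{KvE15} W.~Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.

\bibitem[LRS15]{LRS15} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}, 2015.

\bibitem[Tsy09]{Tsy09} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[TW03]{TW03} E.~Takimoto and M.~Warmuth. Path kernels and multiplicative updates. \emph{JMLR}, 4:773--818, 2003.

\bibitem[VTS05]{VTS05} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.

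\end{thebibliography}

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:degree}.}

Let $D=d+1$ and $M=\lceil D/r\rceil\le2D/r$. By rescaling each piece of $q$, it suffices to approximate one polynomial $f$ of degree at most $d$ on $[-1,1]$, using $O(RM)$ pieces, with error at most $R^{-r}\|f\|_1$. Norms in this proof are over $[-1,1]$.

Put $a=\pi/M$. For $1\le l\le M$ let $\theta_l=(l-\frac12)a$ and $I_l=[\cos(la),\cos((l-1)a)]$. Then $|I_l|=2\sin\theta_l\sin(a/2)\le a\sin\theta_l$. Let $\Delta_l$ be the closed complex disc with centre $\cos\theta_l$ and radius $2a\sin\theta_l$. It contains every disc of radius $|I_l|$ centred in $I_l$. We will show that, for an absolute constant $C_1\ge1$,
\begin{equation}\label{eq:discs}
\sum_l|I_l|\max_{\Delta_l}|f|\le C_1^{\,r}\|f\|_1.
\end{equation}
This suffices. Cut each $I_l$ into $K=\lceil C_1R\rceil$ equal parts, and on each part use the Taylor polynomial of degree $r-1$ at the midpoint. By Cauchy's estimates the pointwise error is at most $\sum_{j\ge r}(2K)^{-j}\max_{\Delta_l}|f|\le K^{-r}\max_{\Delta_l}|f|$. So the total error is at most $R^{-r}\|f\|_1$.

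To prove (\ref{eq:discs}), let $\tau(w)=f(\cos w)\sin w$. This is a real trigonometric polynomial of degree at most $D$, with $\int_0^{2\pi}|\tau|=2\|f\|_1$. The function $e^{iDw}\tau(w)$ is a polynomial in $e^{iw}$, and the mean modulus of a polynomial over a circle about $0$ increases with the radius. Together with conjugation, this gives
\begin{equation}\label{eq:strip}
\int_0^{2\pi}|\tau(\theta+iy)|\,d\theta\le2e^{D|y|}\|f\|_1\qquad(y\in\R).
\end{equation}

The identity $|\sin(\theta+iy)|^2=\sin^2\theta+\sinh^2y$ gives two bounds: $|\sin w|\ge|\sin\operatorname{Re}w|$ and $|\sin w|\ge\frac2\pi\operatorname{dist}(w,\pi\mathbb Z)$. Write a point $\zeta\in\Delta_l$ as $\cos w$ with $\operatorname{Re}w\in[0,\pi]$. By the two bounds and the concavity of $\sin$ on $[0,\pi]$,
\[
|\zeta-\cos\theta_l|=2\,\Big|\sin\frac{w+\theta_l}2\Big|\,\Big|\sin\frac{w-\theta_l}2\Big|\ge\sin\theta_l\cdot\frac{|w-\theta_l|}\pi.
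\]
Thus $|w-\theta_l|\le2\pi a<7a$. By the maximum principle, $\max_{\Delta_l}|f|$ is at most the maximum of $|f(\cos w)|$ on the circle $|w-\theta_l|=7a$.

For each integer $j$, the distance $|\theta_l-j\pi|$ is an odd multiple of $a/2$. So on this circle
\[
|w-j\pi|\ge\big||\theta_l-j\pi|-7a\big|\ge\frac{|\theta_l-j\pi|}{15}\ge\frac{\sin\theta_l}{15},
\]
and hence $|\sin w|\ge\frac1{24}\sin\theta_l$. The mean value inequality on discs of radius $a$ now gives
\[
|I_l|\max_{\Delta_l}|f|\le24a\max_{|w-\theta_l|=7a}|\tau(w)|\le\frac{24}{\pi a}\iint_{|w-\theta_l|\le8a}|\tau|.
\]
The numbers $\theta_l+2\pi j$ are at least $a$ apart. Modulo $2\pi$, the discs on the right therefore cover each point of the strip $|\operatorname{Im}w|\le8a$ at most $17$ times. Summing over $l$ and using (\ref{eq:strip}) bounds the left side of (\ref{eq:discs}) by $O(e^{8aD})\|f\|_1$. Since $aD\le\pi r$, this proves (\ref{eq:discs}). \qed

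\subsection{Proof of Lemma~\ref{lem:bins}.}

Put $n=Nm$. If $\xi=1$ there is nothing to prove, so assume $\xi<1$. In particular $n\ge8\ln(4/\delta)$.

For a sample $X$ with tag $U$, the probability of the set of lexicographic predecessors of $(X,U)$ is $p((-\infty,X))+U\,p(\{X\})$. This quantity is uniform on $[0,1]$ and is monotone in the lexicographic order. The bin probabilities are therefore sums of $m$ consecutive spacings of $n-1$ uniform points. Hence $P$ has the law of $(N\Gamma_x/\Gamma)_{x\in[N]}$, where the $\Gamma_x$ are independent sums of $m$ standard exponentials and $\Gamma=\sum_x\Gamma_x$.

We have $\Pr[\Gamma<n/2]\le e^{n/2}\,\E e^{-\Gamma}=e^{n/2}2^{-n}\le e^{-n/8}\le\delta/4$. Also
\[
\E e^{(\Gamma_x-2m)_+/2}\le1+e^{-m}\,\E e^{\Gamma_x/2}=1+(2/e)^m.
\]
By independence and Markov's inequality, $\sum_x(\Gamma_x-2m)_+\le2N(2/e)^m+2\ln(4/\delta)$ except with probability $\delta/4$. Outside the two bad events,
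\[
\|(P-4)_+\|\le\frac2n\sum_x(\Gamma_x-2m)_+\le\xi.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:lift}.}

Call $x$ \emph{regular} if $B_x$ is nonempty and bounded. Let $h_0$ equal $G(x)/(N|B_x|)$ on each regular $B_x$, and $0$ elsewhere. Then $\bar h_0$ agrees with $G$ at regular indices and vanishes at the others. The function $h_1=h_0+\|G-\bar h_0\|\,\mathbf 1_{[0,1]}$ has integral $\avg G$ and at most $N$ pieces. Let $h$ be its normalization, or $\mathbf 1_{[0,1]}$ if $G=0$. Then $\|h-h_1\|_1=|1-\avg G|$.

If $B_x$ is empty then $\bar q(x)=0$, and only two of the $B_x$ are unbounded. Hence
\[
\|\bar h_0-\bar q\|+\|G-\bar h_0\|\le\|G-\bar q\|+16/N.
\]
Put $\alpha=k/N$. The lemma is trivial if $\alpha>1/2$. For $\alpha\le1/2$ it remains to prove
\begin{equation}\label{eq:flat}
\|h_0-q\|_1\le\|\bar h_0-\bar q\|+O(\alpha\ln(1/\alpha)).
\end{equation}

Apply Lemma~\ref{lem:degree} with $R=2$ and $r=\min\{d+1,\lceil\log_2(1/\alpha)\rceil\}$. This gives $g$ with $M=O(k/r)$ pieces and $\|g-q\|_1\le\alpha$. On each piece $I$ set $f=|g|+\frac\alpha{|I|}\int_I|g|$, and set $f=0$ elsewhere. Then $\|f-q\|_1\le3\alpha$, so it suffices to prove (\ref{eq:flat}) with $f$ in place of $q$.

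Expanding $g$ in Legendre polynomials on $I$ gives $\sup_Ig^2\le\frac{r^2}{|I|}\int_Ig^2$, and hence $\sup_I|g|\le\frac{r^2}{|I|}\int_I|g|$. On a piece where $g\not\equiv0$ we therefore have $\sup f/\inf f\le1+r^2/\alpha$. On that piece $f$ has at most $2r$ intervals of monotonicity. So the variations of $\ln f$ within these pieces sum to $O(Mr\ln(1/\alpha))=O(k\ln(1/\alpha))$.

Now $\|h_0-f\|_1-\|\bar h_0-\bar f\|=\sum_xe_x$, where
\[
e_x=2\min\Big\{\int_{B_x}(h_0-f)_+,\ \int_{B_x}(f-h_0)_+\Big\}\le\frac8N.
\]
The at most $M+1$ bins that contain an endpoint of a piece contribute $O(\alpha)$. Any other $B_x$ with $e_x>0$ is regular and lies in a piece where $g\not\equiv0$. Moreover the height $b$ of $h_0$ on it satisfies $\inf_{B_x}f<b<\sup_{B_x}f$. Thus
\[
e_x\le2b\,|B_x|\Big(1-\frac{\inf_{B_x}f}b\Big)\le\frac8N\ln\frac{\sup_{B_x}f}{\inf_{B_x}f}.
\]
These terms sum to $O(\alpha\ln(1/\alpha))$, which proves (\ref{eq:flat}). \qed

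\subsection{Proof of Theorem~\ref{thm:lower}.}

As in \cite{CDSS14a}, we perturb the uniform density by polynomial bumps. Taking the bumps from a partition of unity avoids the logarithmic loss. Write $d_H$ for Hamming distance. We first construct odd functions $f_\sigma:[-1,1]\to[-1,1]$, indexed by $\sigma\in\{\pm1\}^u$, with
\begin{equation}\label{eq:sep}
\|f_\sigma-f_{\sigma'}\|_1=\Omega\big(d_H(\sigma,\sigma')/u\big).
\end{equation}
For $d=0$, take $u=1$ and $f_\sigma(x)=\sigma\operatorname{sign}(x)$. For $1\le d\le6$, take $u=1$ and $f_\sigma(x)=\sigma x$.

For $d\ge7$, let $u=\lfloor(d+1)/8\rfloor$ and $\nu=4u$. Put $\theta_l=(2l-1)\pi/(2\nu)$ and $x_l=\cos\theta_l$ for $1\le l\le\nu$. With $T_\nu$ the Chebyshev polynomial, the classical Hermite--Fej\'er polynomials are
\[
K_l(x)=(1-xx_l)\Big(\frac{T_\nu(x)}{\nu(x-x_l)}\Big)^2.
\]
They have degree at most $2\nu-1\le d$, are nonnegative on $[-1,1]$, sum to $1$, and satisfy $K_l(x_l)=1$ and $K_l(-x)=K_{\nu+1-l}(x)$. Set
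\[
f_\sigma=\sum_{l=u+1}^{2u}\sigma_{l-u}\,(K_l-K_{\nu+1-l}).
\]
By Bernstein's inequality, $K_l(\cos\theta)$ is $2\nu$-Lipschitz in $\theta$. So for $|\theta-\theta_l|\le1/(8\nu)$ we have $K_l(\cos\theta)\ge3/4$, and hence $\sigma_{l-u}f_\sigma(\cos\theta)\ge1/2$. For $u<l\le2u$ the angle $\theta_l$ lies in $(\pi/4,\pi/2)$, so the corresponding intervals of $x$ have length $\Omega(1/u)$. They are disjoint, which proves (\ref{eq:sep}).

Now cut $[-1,1]$ into $b$ equal blocks, where $b=t$ if $d\ge1$ and $b=\lfloor t/2\rfloor$ if $d=0$. Let $D=bu=\Theta(k)$. For $\sigma\in\{\pm1\}^D$, let $F_\sigma$ consist of one rescaled copy of the construction on each block, each copy using its own $u$ signs. For $0<\alpha\le1/2$, the function $p_\sigma=(1+\alpha F_\sigma)/2$ is a $t$-piece degree-$d$ density. For an absolute constant $c>0$,
\[
\dtv(p_\sigma,p_{\sigma'})\ge\frac{c\,\alpha\,d_H(\sigma,\sigma')}{D},\qquad
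\mathrm{KL}(p_\sigma\|p_{\sigma'})\le\int\frac{(p_\sigma-p_{\sigma'})^2}{p_{\sigma'}}\le8\alpha^2.
\]

Take $\alpha=12\eps/c$. Densities whose indices are at Hamming distance at least $D/4$ are then at least $3\eps$ apart. So a learner with $n$ samples identifies the index within any such separated set with probability $1-\delta$. We apply two standard testing bounds \cite[Chapter 2]{Tsy09}. For a pair of opposite strings, the Bretagnolle--Huber inequality gives $8n\alpha^2\ge\ln(1/(4\delta))>\ln2$. A greedy choice and Hoeffding's inequality give a separated set of at least $e^{D/8}$ strings, for which Fano's inequality gives $8n\alpha^2+\ln2\ge\frac9{10}\cdot\frac D8$. Together these yield $n=\Omega((k+\log(1/\delta))/\eps^2)$. \qed

\end{document}
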